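# Virtual Replicates: Near-Sharp Bounds for Every Feature of an Unstructured Treatment under Multi-Cause Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximally influential feature (MIF) of Wibisono and Wang (2026) is the feature of an unstructured treatment, such as a text, that has the largest causal effect. Its identification requires every confounder to be observed, but the traits of an author rarely are. We allow a hidden confounder of any dimension, under three conditions. The modifiable tokens are independent given the confounder and the context. The confounder changes each token's probabilities by a bounded factor. The token laws can be predicted, with uniformly small error, from a small random fraction of the tokens.

We prove that any two such models of the same treatment distribution give nearly the same posterior law to the hidden propensity score of *every* bounded feature. The error does not depend on the feature, the vocabulary, or the length of the treatment. For bounded outcomes, any one exactly fitting model of this kind therefore gives nearly sharp bounds on all feature effects, with no outcome model or rank condition.

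The main tool is a theorem that lets one document stand in for several independent documents by the same author. We also show that an approximate fit can give the wrong answer. Averaging features over any fixed rate of token dropout removes this instability and yields confidence intervals whose sampling error is free of the dimension.

## 1 Introduction

A seller is writing a product listing and wants to know which kind of wording raises sales. The marketplace has many past listings, each with its category, price, and sales. Listings with concrete, confident wording sell better. But such listings tend to come from careful sellers, who also answer questions quickly and ship on time. None of this is recorded. Would the wording help a seller who changed nothing else?

**The confounder is the author.** Wibisono and Wang (2026) formalize the seller's question. A feature score tilts the distribution of texts toward or away from a feature, and the MIF is the score with the largest effect. They assume that recorded covariates explain all confounding. When the author is a hidden confounder, each listing should instead be compared with others that the same author might have written.

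**What is missing is one number per author.** The comparison depends on the author only through her *hidden propensity*, the average feature score of the texts she would write. Many independent texts per author would reveal it. We observe one.

**Why fitting a latent model is not obviously enough.** One could fit a factor model to the texts and compute the propensity there. However, different latent models can fit equally well. Predicting each token accurately does not settle the matter, because small errors accumulate over a long text. A feature can then have entirely different means under the true and predicted laws.

**Virtual replicates.** We show that one text supplies the product moments that several texts would supply. We make several copies of it, replace some tokens in each, and correlate the replacements across copies. The copies are strongly dependent. A signed combination of such experiments extrapolates to independent copies, at a cost that does not grow with the length of the text.

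**Contributions.** The paper makes four contributions.

1. We prove the virtual replicate theorem for arbitrary bounded functions of independent tokens whose laws are coordinatewise close to a known reference (Theorem 1).
2. Under conditional independence, token overlap, and little single-token confounding, we prove that the posterior law of every hidden propensity is nearly identified (Theorem 2).
3. Under the same conditions, we obtain nearly sharp bounds on every feature effect and a criterion for point identification (Corollaries 1 and 2).
4. For dropout-averaged features, we prove stability under approximate fit and give dimension-free confidence intervals, without token overlap (Theorem 3). Both conclusions fail for general features (Proposition 2).

### 1.1 Related work

This paper draws on four lines of work.

**Effects of treatment features.** The estimands are those of Wibisono and Wang (2026), which are related to the incremental interventions of Kennedy (2019). We keep these estimands and replace the assumption that all confounders are observed.

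**Multiple causes.** The deconfounder of Wang and Blei (2019) adjusts for the latent variable of a factor model fitted to the causes. D'Amour (2019) and Ogburn et al. (2019) showed that this does not identify general causal effects. Imai and Jiang (2019) suggested stochastic interventions as a more suitable target.

Positive results typically assume or establish that the latent variable is unique. Wang and Blei (2020) assume that one function of the causes determines every minimal variable that makes them independent. Adams and Hansen (2024) study a single cause when the confounder is recoverable from infinitely many others. Saha et al. (2026) identify a categorical confounder by tensor decomposition.

The closest work is Zheng, D'Amour and Franks (2021). They bound effects by varying the copula between the outcome and the confounder, as we do. They assume that the confounder's posterior is identified up to causal equivalence. Theorem 2 proves an approximate form of that assumption for all feature effects, in a class where the confounder itself is not identified.

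**Identifiability of mixtures.** Allman et al. (2009) identify finite mixtures under rank conditions. Cui and Xu (2026) show that exact identifiability can fail with flexible latent distributions, while model parameters remain estimable from many variables. Here there is no parametric form, and the target is an arbitrary function of all the tokens.

**Tools.** Splitting one observation into two goes back to split-half reliability (Spearman, 1910). Adding noise and extrapolating is the idea of SIMEX (Cook and Stefanski, 1994), and Moitra and Saks (2013) control such an extrapolation by complex analysis. Signed combinations of copying procedures appear in virtual quantum broadcasting (Parzygnat et al., 2024). We also use the replacement method with noisy influences (Mossel, 2010) and random conditioning (Montanari, 2008). To our knowledge, Theorem 1 and its masking construction are new.

### 1.2 Organization of the paper

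Section 2.1 gives the setup. Sections 2.2 and 2.3 treat identification and estimation. Section 2.4 explains how to choose and act on a feature, and Section 2.5 shows the limits of the results. Section 3 concludes. The proofs are in the appendices.

## 2 Feature effects under hidden confounding

### 2.1 Setup, potential outcomes, and the causal query

**Observed data.** We observe independent copies of $(X,A,Y)$, with $Y\in[0,1]$. The modifiable treatment $A=(A_1,\dots,A_d)$ consists of $d$ tokens, each in a finite alphabet of any size. A token may be a word, a phrase, or an image patch. The context $X$ contains the covariates and the remainder, which is the part of the treatment held fixed. The confounder $U$ is hidden. Both $X$ and $U$ take values in standard Borel spaces.

**Assumption 1 (Latent unconfoundedness).** The potential outcomes $Y(a)$ are well defined, $Y=Y(A)$, and $Y(a)\perp A\mid U,X$ for every $a$.

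**Features and their effects.** A feature is a measurable score $f(a,x)\in[0,1]$. Its hidden propensity is
$$\pi_f=\mathbb E\{f(A,X)\mid U,X\}.$$
The feature-on and feature-off policies reweight the law of $A$ given $(U,X)$ by $f/\pi_f$ and $(1-f)/(1-\pi_f)$. Under Assumption 1, iterated expectation gives the raw and variance-weighted contrasts of Wibisono and Wang as
$$\Delta(f)=\mathbb E\Big[Y\Big\{\frac f{\pi_f}-\frac{1-f}{1-\pi_f}\Big\}\Big],\qquad \widetilde\Delta(f)=\mathbb E\{Y(f-\pi_f)\}. \tag{1}$$
For the raw contrast we require $\epsilon\le f\le1-\epsilon$. The MIF maximizes $\widetilde\Delta$ over a class of features.

**Stability and token discrepancy.** For $\tau\in(0,1]$, call a function *$\tau$-stable* if changing one token changes its value by at most $\tau$. Every feature is $1$-stable, so the choice $\tau=1$ places no restriction on features.

For product laws $p=\bigotimes_jp_j$ and $q=\bigotimes_jq_j$, define
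$$D_\tau(p,q)=\max\Big\{\sum_jv_j\,\mathrm{TV}(p_j,q_j)^2:\ 0\le v_j\le\tau^2,\ \sum_jv_j\le1\Big\},$$
where TV is total variation distance. Thus $D_1=\max_j\mathrm{TV}(p_j,q_j)^2$. In general, $D_\tau$ averages the $1/\tau^2$ largest squared distances. It can be tiny when $p$ and $q$ are almost mutually singular.

### 2.2 Causal identification of feature effects

**Assumption 2 (Multi-cause confounding).** Given $(U,X)$, the tokens are independent, with laws $p_j=p_j(\cdot\mid U,X)$.

Dependence on the remainder is unrestricted. For example, suppose each author's text is a Markov chain of order $r$. The assumption then holds if the modifiable phrases occupy fixed positions separated by $r$ words of the remainder.

**Assumption 3 (Token overlap).** For some $\Gamma\ge1$, $p_j(c\mid u,x)\le\Gamma p_j(c\mid u',x)$ for all $j,c,u,u',x$.

The confounder may still change the probability of a whole text by a factor of $\Gamma^d$.

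**Assumption 4 (Little single-token confounding).** Let $T$ contain each position independently with probability $t$, independently of all other variables. For $j\notin T$, let $q_j$ be the law of $A_j$ given $(X,T,A_T)$. For some $\delta\in(0,1]$,
$$t+\mathbb E\,D_\tau(p,q)\le\delta,$$
where $D_\tau$ is computed over the positions outside $T$.

In the listing example, a sample of a seller's words should reveal most of what her hidden traits say about each other word. The next result gives two sufficient conditions.

**Proposition 1 (Sufficient conditions).** Suppose Assumption 2 holds.

(a) Suppose some estimates $\widehat p_j$ based on $(X,T,A_T)$ satisfy $\mathbb E\max_j\mathrm{TV}(p_j,\widehat p_j)\le\gamma$. Then $t+\mathbb ED_\tau\le t+2\gamma$ for every $\tau$, including $\tau=1$.

(b) Suppose the mutual information satisfies $I(U;A\mid X)\le h$, and $t=\tau\sqrt h\in(0,1/2]$. Then $t+\mathbb ED_\tau\le2\tau\sqrt h$.

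Part (a) covers all features and asks only for consistency, at any rate. Part (b) allows some tokens to be strongly and individually confounded, provided the feature is stable.

**One text as several.** Fix a product law $q$ and a rate $s\in(0,1/2]$. *Dropout* replaces each token, independently with probability $s$, by a draw from $q_j$. It turns $p$ into
$$\bar p=\bigotimes_j\{(1-s)p_j+sq_j\}.$$

**Theorem 1 (Virtual replicates).** For every integer $k\ge1$ and $s\in(0,1/2]$ there is a constant $C=C(k,s)$ with the following property. Let $q$ be a product law. Let $g_0$ take values in $[-1,1]$, and let $g_1,\dots,g_k$ be $\tau$-stable with values in $[0,1]$. For every $\eta\in(0,1]$ there is a function $H$ of one text, with $|H|\le C\eta^{-C}$, such that for every product law $p$,
$$\Big|\mathbb E_pH-\prod_{i=0}^k\mathbb E_{\bar p}\,g_i\Big|\le\eta+C\eta^{-C}\sqrt{D_\tau(p,q)}.$$

The proof is in Appendix A, where $H$ is constructed explicitly. When $k=1$ and $s=1/2$, one can give complementary halves of the text to two copies and refill the gaps from $q$. The theorem also covers small $s$ and large $k$, where the copies must share almost all their tokens.

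**Uniqueness of the hidden propensity.** A *treatment model* is a joint law of $(U,X,A)$. Fix $(\Gamma,t,\tau,\delta)$. Call a treatment model *admissible* if it reproduces the observed law of $(X,A)$ and satisfies Assumptions 2–4. Different admissible models may have different latent spaces. Write $W_1$ for Wasserstein distance on $[0,1]$.

**Theorem 2 (Identification of the hidden propensity).** Let $\mathsf M$ and $\mathsf M'$ be admissible, and let $f$ be $\tau$-stable. For each $k\ge1$ there are $C,c>0$, depending only on $(k,\Gamma)$, such that
$$\mathbb E\big|\mathbb E_{\mathsf M}(\pi_f^k\mid X,A)-\mathbb E_{\mathsf M'}(\pi_f^k\mid X,A)\big|\le C\delta^c. \tag{2}$$
Moreover, there is a function $\omega_\Gamma$, depending only on $\Gamma$ and tending to zero at zero, such that
$$\mathbb E\,W_1\big\{\mathrm{Law}_{\mathsf M}(\pi_f\mid X,A),\ \mathrm{Law}_{\mathsf M'}(\pi_f\mid X,A)\big\}\le\omega_\Gamma(\delta). \tag{3}$$

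The proof is in Appendix B. No dropout appears in this statement. Token overlap lets us regard the observed text as the result of dropout applied to an unobserved text whose law is identified.

**From propensities to effects.** Let $\Theta(f)$ be the identified set of $\widetilde\Delta(f)$. It consists of the values attained by causal models that satisfy Assumptions 1–4 and reproduce the law of $(X,A,Y)$.

Fix any one admissible model $\mathsf M$. Let $Q_Y$ and $Q_\pi$ be the quantile functions of $Y$ and of $\pi_f$ given $(X,A)$, the latter computed in $\mathsf M$. Define
$$\ell(f)=\mathbb E(Yf)-\mathbb E\int_0^1Q_Y(w)Q_\pi(w)\,dw,$$
$$r(f)=\mathbb E(Yf)-\mathbb E\int_0^1Q_Y(w)Q_\pi(1-w)\,dw.$$

**Corollary 1 (Near-sharp bounds).** For every $\tau$-stable $f$,
$$[\ell(f),r(f)]\ \subseteq\ \Theta(f)\ \subseteq\ [\ell(f)-\omega_\Gamma(\delta),\ r(f)+\omega_\Gamma(\delta)].$$
The corresponding rearrangement bounds hold for $\Delta(f)$, with error $\omega_\Gamma(\delta)/\epsilon^2$.

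To describe point identification, define
$$V(f)=\mathbb E\operatorname{Var}_{\mathsf M}(\pi_f\mid X,A),\qquad \Delta^0(f)=\mathbb E\big[Y\{f-\mathbb E_{\mathsf M}(\pi_f\mid X,A)\}\big].$$
The second quantity is the contrast obtained by adjusting with the fitted model.

**Corollary 2 (When adjustment is valid).** There are $C,c>0$, depending only on $\Gamma$, such that the following hold for every $\tau$-stable $f$.

(a) The values of $V(f)$ in two admissible models differ by at most $C\delta^c$.

(b) Every element of $\Theta(f)$ lies within $\frac12\sqrt{V(f)}+C\delta^c$ of $\Delta^0(f)$.

(c) If $Y$ is binary and $\beta\le\mathbb P(Y=1\mid X,A)\le1-\beta$, then $\Theta(f)$ contains an interval of length $2\beta V(f)$.

The proofs are in Appendix C. Consider outcomes as in (c), with $\Gamma$ and $\beta>0$ fixed and $\delta\to0$. The diameter of the identified set then tends to zero if and only if $V(f)\to0$. This can be checked in any admissible model.

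**Consistency does not imply point identification.** Let $U$ be uniform on $[1/3,2/3]$, and let the tokens be independent Bernoulli$(U)$. Then $U$ is consistently estimable, and Proposition 1(a) gives $\delta\to0$ as $d\to\infty$. For $f=\frac12+\frac14\sin(d^{-1/2}\sum_jA_j)$, the central limit theorem gives
$$\pi_f=\tfrac12+\tfrac14e^{-U(1-U)/2}\sin(\sqrt d\,U)+o(1).$$
The posterior of $\sqrt d\,U$ is asymptotically normal with variance bounded away from zero. Hence $V(f)$ does not vanish. Corollary 1 still determines the bounds.

### 2.3 Causal estimation of feature effects

Theorem 2 concerns models that fit exactly. For estimation we use features that are averaged over dropout.

Fix any token predictors $q_j(\cdot\mid x)$, trained on separate data. Tokens used as inputs to these predictors are counted as part of the remainder in $X$. Let $B$ be the result of applying dropout to $A$ at rate $s\in(0,1/2]$. For a score $\phi$ with values in $[0,1]$, put
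$$f_\phi(a,x)=\mathbb E\{\phi(B,x)\mid A=a,X=x\}.$$
Let $\psi(b,x)\in[0,1]$ be any predictor of the hidden propensity. Its error is
$$V(\phi,\psi)=\mathbb E\{\pi_{f_\phi}-\psi(B,X)\}^2.$$

**Estimation algorithm.** Fix $M$ candidate pairs $(\phi,\psi)$ before seeing the $n$ evaluation units. For each pair:

1. Construct $H$ from Theorem 1 within each context, with $k=1$, $g_0=\phi/2-\psi$, and $g_1=\phi$. Appendix D specifies $\eta$.
2. Let $\widehat V$ be the sample mean of $2H(A,X)+\psi(B,X)^2$.
3. Let $\widehat\Delta$ be the sample mean of $Y\{\phi(B,X)-\psi(B,X)\}$.

**Theorem 3 (Dimension-free inference and approximate fit).** Suppose Assumptions 1 and 2 hold, the scores $\phi$ are $\tau$-stable, and the chosen predictors satisfy $\mathbb ED_\tau(p,q)\le\delta$.

(a) Let $\xi=\delta+n^{-1}\log(4M/\alpha)\le1$. There are $C,c>0$, depending only on $s$, such that with probability at least $1-\alpha$, all $M$ pairs satisfy
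$$|\widehat V-V(\phi,\psi)|\le C\xi^c,\qquad |\widehat\Delta-\widetilde\Delta(f_\phi)|\le\sqrt{\max(\widehat V,0)}+C\xi^c.$$

(b) Let $\mathsf M'$ be a treatment model that satisfies Assumption 2 and the same bound on $\mathbb ED_\tau$. Suppose its law of $(X,A)$ is within total variation distance $\gamma$ of the true law. For every $\Phi(x,b,\pi)\in[-1,1]$ that is $1$-Lipschitz in $\pi$,
$$\big|\mathbb E\,\Phi(X,B,\pi_{f_\phi})-\mathbb E_{\mathsf M'}\Phi(X,B,\pi_{f_\phi})\big|\le\omega'_s(\delta+\gamma).$$
The function $\omega'_s$ depends only on $s$ and tends to zero at zero.

The proof is in Appendix D. The interval in (a) is valid however poor $\psi$ is, because it measures the error of $\psi$ against the unobserved propensity. It also covers a feature selected from the $M$ candidates. It may be wider than the interval of Corollary 1.

### 2.4 Choosing and acting on a feature

**Choosing the MIF.** By Corollary 1, a maximizer of $\ell(f)$ over a class of $\tau$-stable features has a worst-case contrast within $\omega_\Gamma(\delta)$ of the best possible in that class.

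Suppose in addition that one admissible model has a latent variable that can be decoded from $(X,A)$ with error probability $\gamma$. Then $V(f)\le\gamma$ for every feature. By Corollary 2(b), a maximizer of $\Delta^0$ has true contrast within $\sqrt\gamma+2C\delta^c$ of the MIF's. With $\tau=1$, this includes the unrestricted MIF. The true confounder need not be decodable.

**Using an approximate fit.** Since $0\le Y\le1$, every predictor $\psi$ gives
$$\widetilde\Delta(f_\phi)\ge\mathbb E[Y\{\phi(B,X)-\psi(B,X)\}]-\mathbb E\{\pi_{f_\phi}-\psi(B,X)\}_+.$$
Theorem 3(b) allows the last term to be computed in an approximately fitting model.

**Acting.** The feature-on policy does not require knowledge of $U$. The seller writes independent drafts and accepts each with probability $f$. The first accepted draft has the feature-on law for that seller.

### 2.5 Practical considerations: Which conditions are needed?

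**Proposition 2 (Limits of identification and estimation).**

(a) Let $\tau,\delta\in(0,1]$, $\Gamma=3$, and $t=0$. There are an observed law and a $\tau$-stable feature such that $0\in\Theta(f)$, while one admissible model gives $\ell(f)=r(f)\ge\sqrt\delta/50$. Both models involved have $I(U;A)\le\delta/\tau^2$.

(b) For every $\gamma\in(0,1)$ there are two causal models that satisfy Assumptions 1–4 with $\tau=1$, $\delta=\gamma$, and $\Gamma=1+\gamma$, and whose observed laws are within total variation distance $\gamma$. One feature has $\widetilde\Delta(f)\le\gamma$ in the first model and $\widetilde\Delta(f)=1/4$ in the second.

(c) Without Assumption 3, the observed laws in (b) can be made equal, with contrasts at most $\gamma$ and at least $(1-\gamma)/4$.

The proof is in Appendix E. Part (a) shows that $\delta$ must be small, and so must $\tau^2h$ in Proposition 1(b). Part (b) shows that no sample size independent of $d$ suffices for arbitrary features. A model can pass every goodness-of-fit test at a given sample size and still give the wrong effect. Part (c) shows that token overlap cannot be removed from Theorem 2.

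## 3 Discussion

A factor model need not recover the true confounder to be useful for causal inference. Under Assumptions 1–4, every exactly fitting admissible model gives nearly the same answer about each feature, including how much uncertainty no amount of data can remove.

The results have limits. Assumptions 2–4 concern the true confounder and cannot be verified from data alone. The constants are large and the exponents small, so the estimator establishes a dimension-free rate but is not yet a practical procedure. We have not determined the best moduli. We also do not know whether dropout is needed for estimation when $\tau$ is small.

# Supplementary Materials

We use the Hoeffding decomposition (O'Donnell, 2014, Chapter 8). A function of independent coordinates is an orthogonal sum $g=\sum_Qg_Q$. Each $g_Q$ depends only on the coordinates in $Q$ and has mean zero in each of them. The noise operator $N_z$ keeps each coordinate with probability $z$, resamples the others, and takes the expectation. It satisfies $N_zg=\sum_Qz^{|Q|}g_Q$.

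## A Proof of Theorem 1

Put
$$K=k+1,\qquad t_0=\frac1{2K}\Big(\frac s{2K}\Big)^K,\qquad \sigma=\frac12\Big(\frac{t_0}2\Big)^K.$$
We first construct an ideal experiment and a version that can be run from one text. We then compare them and extrapolate the ideal experiment to independence.

### A.1 Masking schemes

A *pattern* is a partition of the copies $\{0,\dots,k\}$ into blocks, each labeled $p$ or $q$. At position $j$, each block receives an independent draw from $p_j$ or $q_j$, according to its label. All copies in the block take that token.

A *scheme* $\kappa$ is a probability distribution on patterns. Using it independently at all positions produces texts $B^0,\dots,B^k$. Write
$$F(\kappa)=\mathbb E\prod_{i=0}^kg_i(B^i).$$

Call a pattern *feasible* if it has at most one $p$-block. A scheme supported on feasible patterns can be run from one text $A\sim p$, by giving $A_j$ to that block. For such a scheme, $F(\kappa)=\mathbb E_pH_\kappa$, where $H_\kappa=\mathbb E\{\prod_ig_i(B^i)\mid A\}$. This function does not depend on $p$, and $|H_\kappa|\le1$.

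**The ideal scheme.** At position $j$, let $\zeta_j=(Z_j,W_{j1},\dots,W_{jK})$ have law $p_j\otimes q_j^{\otimes K}$. To *read* $\zeta_j$ is to output $Z_j$ with probability $1-s$, and each $W_{jl}$ with probability $s/K$. The output has law $\bar p_j$.

Fix $z=(z_0,\dots,z_k)\in[1-t_0,1-t_0/2]^K$. In the scheme $\kappa_z^*$, the copies make independent choices. Copy $i$ reads the shared $\zeta_j$ with probability $z_i$. Otherwise it reads a private, independent version of $\zeta_j$.

Let $G_i(\zeta)$ be the expectation of $g_i$ when each position is read from $\zeta$. The copies are independent given $\zeta$, so
$$F(\kappa_z^*)=\mathbb E\prod_{i=0}^k(N_{z_i}G_i)(\zeta),\qquad \mathbb EG_i=\mathbb E_{\bar p}\,g_i,\qquad |G_i|\le1. \tag{4}$$

**The feasible scheme.** Obtain $\kappa_z$ from $\kappa_z^*$ by replacing each pattern with $b\ge2$ blocks labeled $p$ by a signed combination on the same partition:

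- Give coefficient $1$ to each of the $b$ patterns that keep exactly one of these $p$-labels and change the rest to $q$.
- Give coefficient $-(b-1)$ to the pattern whose labels are all $q$.

This preserves total weight. It also preserves the marginal law of each copy: a copy in a $p$-block gets $p_j+(b-1)q_j-(b-1)q_j=p_j$, and a copy in a $q$-block still gets $q_j$.

We check that the resulting weights are nonnegative. Among feasible patterns, only those labeled entirely $q$ lose weight. Every $p$-block except possibly one comes from a private read. The total loss is therefore at most $\sum_i(1-z_i)\le Kt_0$.

Each all-$q$ pattern has $\kappa_z^*$-weight at least $(s/(2K))^K=2Kt_0$. To see this, assign distinct shared variables $W_{jl}$ to its blocks and require each copy to read its assigned variable. Hence $\kappa_z$ is a scheme supported on feasible patterns, and $\kappa_z\ge\kappa_z^*/2$ on those patterns.

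**A common component.** In the scheme $\kappa^\circ$, each copy independently takes the shared $Z_j$ with probability $1-s$, and otherwise takes a private draw from $q_j$. Its patterns are feasible. Since $z_i$ and $1-z_i$ are both at least $t_0/2$, we have $\kappa_z^*\ge(t_0/2)^K\kappa^\circ$. Thus
$$\kappa_z^*\ge\sigma\kappa^\circ,\qquad \kappa_z\ge\sigma\kappa^\circ. \tag{5}$$
All three schemes give every copy the marginal law $\bar p_j$. So do the residual schemes obtained by subtracting $\sigma\kappa^\circ$ in (5) and dividing by $1-\sigma$.

### A.2 Comparing the two schemes

**Lemma 1.** For every such $z$,
$$|F(\kappa_z)-F(\kappa_z^*)|\le\frac{K^2}{\sigma s^2}\sqrt{D_\tau(p,q)}.$$

*Proof.* Change the scheme one position at a time. At step $j$, positions before $j$ use $\kappa_z$, and positions after $j$ use $\kappa_z^*$.

By (5), each position $l\ne j$ can be generated as follows. Flag it with probability $\sigma$. Use $\kappa^\circ$ if it is flagged, and the residual scheme otherwise. Let $O_l$ record the flag, together with $Z_l$ if flagged and all $K$ tokens if not.

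Given $O=(O_l)_{l\ne j}$, the copies are independent off position $j$. If their tokens at $j$ are $c_0,\dots,c_k$, the conditional expectation of the product is therefore $\prod_ih_i(c_i)$, where
$$h_i(c)=\mathbb E\{g_i(B^i_{-j},c)\mid O\}.$$
Put $e_i=h_i-\mathbb E_{\bar p_j}h_i$, $v_{ij}=\mathbb E\operatorname{Var}_{\bar p_j}(h_i)$, and $\rho_j=\mathrm{TV}(p_j,q_j)$.

*The change at one position.* Consider a pattern with $b\ge2$ blocks labeled $p$. For each such block $\beta$, let
$$x_\beta=\mathbb E_{p_j}\prod_{i\in\beta}h_i,\qquad y_\beta=\mathbb E_{q_j}\prod_{i\in\beta}h_i.$$
The signed replacement changes $\prod_\beta x_\beta$ into its first-order Taylor polynomial at $y$. The $q$-blocks contribute a common factor of modulus at most one. Since $x,y\in[-1,1]^b$, the change is at most
$$\sum_{\beta<\beta'}|x_\beta-y_\beta|\,|x_{\beta'}-y_{\beta'}|.$$

The signed measure $p_j-q_j$ annihilates constants, and $|\prod_{i\in\beta}h_i-\prod_{i\in\beta}\mathbb E_{\bar p_j}h_i|\le\sum_{i\in\beta}|e_i|$. Hence
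$$|x_\beta-y_\beta|\le\sum_{i\in\beta}\sum_c|p_j(c)-q_j(c)|\,|e_i(c)|\le\sum_{i\in\beta}\sqrt{\frac{2\rho_j}s\operatorname{Var}_{\bar p_j}(h_i)}.$$
The last step uses Cauchy–Schwarz and $|p_j-q_j|\le\bar p_j/s$. After averaging over patterns and over $O$, step $j$ changes the expectation by at most
$$\frac{2\rho_j}s\sum_{i<i'}\sqrt{v_{ij}v_{i'j}}. \tag{6}$$

*Summing over positions.* The map $u\mapsto\mathbb E\{u(B_l^i)\mid O_l\}$ preserves constants and means. If $u$ has mean zero under $\bar p_l$, its image has squared norm
$$(1-\sigma)\|u\|^2+\sigma(1-s)^2\operatorname{Var}_{p_l}(u)\le(1-\sigma s)\|u\|^2,$$
because $\|u\|^2\ge(1-s)\operatorname{Var}_{p_l}(u)$.

Apply these maps at all $l\ne j$ to the Hoeffding decomposition of $g_i$ under $\bar p$. The images of its components remain orthogonal, and $e_i$ is the sum of those with $j\in Q$. Therefore
$$v_{ij}\le\sum_{Q\ni j}(1-\sigma s)^{|Q|-1}\|(g_i)_Q\|^2.$$
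Since $m(1-\sigma s)^{m-1}\le1/(\sigma s)$ for all $m\ge1$, it follows that $\sum_jv_{ij}\le1/(\sigma s)$.

In (6) we have $i'\ge1$, so stability gives $v_{i'j}\le\tau^2$. The weights $\sigma sv_{i'j}$ thus satisfy the constraints that define $D_\tau$. By Cauchy–Schwarz,
$$\sum_j\rho_j\sqrt{v_{ij}v_{i'j}}\le\Big(\sum_jv_{ij}\Big)^{1/2}\Big(\sum_j\rho_j^2v_{i'j}\Big)^{1/2}\le\frac{\sqrt{D_\tau}}{\sigma s}.$$
Summing (6) over $j$ proves the lemma. ∎

### A.3 Extrapolating to independence

**Lemma 2.** For each integer $R\ge1$ there are nodes $w_1,\dots,w_R\in[1-t_0,1-t_0/2]$ and real weights $a_m$ such that
$$\sum_m|a_m|\le e^{4R},\qquad \Big|\mathbf 1\{\nu=0\}-\sum_ma_mw_m^\nu\Big|\le e^{-t_0R/2}\quad(\nu=0,1,2,\dots).$$

*Proof.* Let $w_m=1-t_0(R+m)/(2R)$, and define
$$\mathcal B(w)=\prod_{m=1}^R\frac{w-w_m}{1-w_mw},\qquad a_m=-\frac{\mathcal B(0)}{w_m\mathcal B'(w_m)}.$$
By the residue theorem,
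$$\mathbf 1\{\nu=0\}-\sum_ma_mw_m^\nu=\frac1{2\pi\mathrm i}\oint_{|w|=1}\frac{w^{\nu-1}\mathcal B(0)}{\mathcal B(w)}\,dw.$$
On the unit circle $|\mathcal B|=1$. The right side therefore has modulus at most $|\mathcal B(0)|=\prod_mw_m\le e^{-t_0R/2}$.

Next, $|\mathcal B(0)|\le w_m$ and $1-w_lw_m\le2t_0$, so
$$|\mathcal B'(w_m)|\ge\prod_{l\ne m}\frac{|l-m|}{4R}=\frac{(m-1)!\,(R-m)!}{(4R)^{R-1}}.$$
Thus $\sum_m|a_m|\le(8R)^{R-1}/(R-1)!\le(8e)^R\le e^{4R}$. ∎

**Completing the proof.** Let $R=\lceil\log(K/\eta)\rceil$, $\Lambda=\lceil18/t_0\rceil$, and $R_i=\Lambda^{i+1}R$. Apply Lemma 2 with $R_i$ nodes to obtain $(a_{im},w_{im})$, and put
$$\widehat G_i=\sum_ma_{im}N_{w_{im}}G_i.$$
Then $\|\widehat G_i\|_\infty\le e^{4R_i}$. The Hoeffding decomposition gives $\|\widehat G_i-\mathbb EG_i\|_2\le e^{-t_0R_i/2}$.

Telescope the product, keeping $\widehat G_l$ for $l<i$ and $\mathbb EG_l$ for $l>i$ in the $i$th term. Since $\sum_{l<i}R_l\le2\Lambda^iR$,
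$$\Big|\mathbb E\prod_i\widehat G_i-\prod_i\mathbb EG_i\Big|\le\sum_{i=0}^k\exp\{\Lambda^iR(8-t_0\Lambda/2)\}\le Ke^{-R}\le\eta.$$

By (4), expanding the product gives $\mathbb E\prod_i\widehat G_i=\sum_z\lambda_zF(\kappa_z^*)$. This is a finite sum whose weights depend only on $(k,s,\eta)$, and
$$\sum_z|\lambda_z|\le e^{8\Lambda^KR}\le(eK/\eta)^{8\Lambda^K}.$$
Set $H=\sum_z\lambda_zH_{\kappa_z}$. Lemma 1 now gives the theorem. ∎

## B Proofs of Proposition 1 and Theorem 2

### B.1 Proof of Proposition 1

(a) For $j\notin T$, we have $q_j=\mathbb E(p_j\mid X,T,A_T)$. Let $L=\max_j\mathrm{TV}(p_j,\widehat p_j)$. By convexity and the triangle inequality,
$$\max_{j\notin T}\mathrm{TV}(p_j,q_j)\le L+\mathbb E(L\mid X,T,A_T).$$
The left side is at least $D_\tau$, and the right side has mean at most $2\gamma$.

(b) Let $J(t)=\mathbb E_TI(U;A_T\mid X)$, so that $J(0)=0$ and $J\le h$. Differentiation and the chain rule give
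$$J'(t)=\sum_j\mathbb E_TI(U;A_j\mid X,A_{T\setminus\{j\}}).$$
By Assumption 2, each summand is the entropy of $A_j$ given $(X,A_{T\setminus\{j\}})$ minus its entropy given $(U,X)$. It does not increase as $T$ grows. Hence $J$ is concave and $J'(t)\le h/t$. Pinsker's inequality yields
$$\mathbb ED_\tau\le\frac{\tau^2}2\,\mathbb E\sum_{j\notin T}\mathrm{KL}(p_j\|q_j)=\frac{\tau^2}2(1-t)J'(t)\le\frac{\tau^2h}{2t}=\frac t2.\qquad∎$$

### B.2 Proof of Theorem 2

Fix a measurable $g(x,a)\in[-1,1]$ and one of the two models. Let $\pi_T=\mathbb E(f\mid U,X,T,A_T)$. The Hoeffding decomposition given $(U,X)$ shows that
$$\mathbb E(\pi_T-\pi_f)^2=\mathbb E\sum_{Q\ne\emptyset}t^{|Q|}\|f_Q\|^2\le t\le\delta. \tag{7}$$

Condition on $(X,T,A_T)$ and work on the positions outside $T$. The laws $q_j$ are the same in both models. Each is a mixture of the laws $p_j(\cdot\mid u',X)$, so Assumption 3 gives $q_j\le\Gamma p_j$. With $s=1/(2\Gamma)$, the vector
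$$p_j^\sharp=\frac{p_j-sq_j}{1-s}$$
is therefore a probability law. Dropout turns it into $p_j$, and $D_\tau(p^\sharp,q)\le4D_\tau(p,q)$.

Apply Theorem 1 to $p^\sharp$, with $g_0=g$ and $g_1=\dots=g_k=f$. This gives
$$\big|\mathbb E_{p^\sharp}H-\mathbb E(g\mid U,X,T,A_T)\,\pi_T^k\big|\le\eta+2C\eta^{-C}\sqrt{D_\tau(p,q)}. \tag{8}$$

Let $E_j$ integrate out position $j$ against $q_j$, and define
$$H^\sharp=\Big(\prod_{j\notin T}\frac{\mathrm{Id}-sE_j}{1-s}\Big)H.$$
Then $\mathbb E_{p^\sharp}H=\mathbb E_pH^\sharp$. The function $H^\sharp$ of $(X,T,A)$ is measurable, and it is bounded for fixed $d$. It is built from $f$, $g$, and the observed law, so $\mathbb EH^\sharp$ is the same in both models.

Average (8) and use (7) to obtain
$$|\mathbb E(g\,\pi_f^k)-\mathbb EH^\sharp|\le k\sqrt\delta+\eta+2C\eta^{-C}\sqrt\delta.$$
Take $\eta=\delta^{1/(2C+2)}$ and compare the two models. Choosing $g$ to be the sign of the difference between their conditional moments proves (2).

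For (3), let $\varphi:[0,1]\to[-1,1]$ be $1$-Lipschitz. Its Bernstein polynomial of degree $N$ is within $1/(2\sqrt N)$ of it. The monomial coefficients of that polynomial have absolute sum at most $3^N$. By Kantorovich duality, two laws on $[0,1]$ with moments $m_k$ and $m_k'$ satisfy
$$W_1\le N^{-1/2}+3^N\sum_{k=1}^N|m_k-m_k'|.$$
Write $C_k,c_k$ for the constants in (2). Then (3) holds with
$$\omega_\Gamma(\delta)=\inf_{N\ge1}\Big\{N^{-1/2}+3^N\sum_{k=1}^NC_k\delta^{c_k}\Big\},$$
which tends to zero with $\delta$. ∎

## C Proofs of Corollaries 1 and 2

**Corollary 1.** Fix an admissible treatment model. Every coupling of $Y$ and $\pi_f$ given $(X,A)$ arises from a causal model. To construct one, first draw $U$ from its law given $(X,A,\pi_f)$, conditionally independently of $Y$. Then define each $Y(a)$ to have the resulting law of $Y$ given $(U,X,A=a)$, independently of $A$ given $(U,X)$. Null conditioning events are handled arbitrarily. This model satisfies Assumption 1 and reproduces the observed law.

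By the rearrangement inequality, $\mathbb E(Y\pi_f\mid X,A)$ is largest under the increasing coupling and smallest under the decreasing coupling. Mixtures of the two attain all intermediate values. The range of $\widetilde\Delta(f)$ for this treatment model is therefore exactly $[\ell(f),r(f)]$.

The set $\Theta(f)$ is the union of these intervals over admissible models. Since $0\le Q_Y\le1$ and $W_1=\int_0^1|Q_\pi-Q_\pi'|$, equation (3) shows that their endpoints differ by at most $\omega_\Gamma(\delta)$.

For the raw contrast, the weight in (1) is decreasing and $\epsilon^{-2}$-Lipschitz in $\pi_f\in[\epsilon,1-\epsilon]$. The same argument applies to this weight. ∎

**Corollary 2.** (a) Two variances on $[0,1]$ differ by at most $|m_2-m_2'|+2|m_1-m_1'|$. Apply (2).

(b) In any compatible causal model, $\widetilde\Delta(f)$ differs from that model's $\Delta^0(f)$ by $-\mathbb E\operatorname{Cov}(Y,\pi_f\mid X,A)$. By Cauchy–Schwarz, the difference has modulus at most $\frac12\sqrt{V(f)}$, computed in that model. Transfer $\Delta^0$ and $V$ to $\mathsf M$ using (2) and part (a), and adjust $C$ and $c$.

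(c) Let $\Psi(m)=\int_0^m\{Q_\pi(1-w)-Q_\pi(w)\}\,dw$. Then
$$r(f)-\ell(f)=\mathbb E\,\Psi\{\mathbb P(Y=1\mid X,A)\}.$$
The function $\Psi$ is concave and vanishes at $0$ and $1$. Hence $\Psi(m)\ge2\beta\Psi(1/2)$ on $[\beta,1-\beta]$. The value $\Psi(1/2)$ is the conditional mean absolute deviation of $\pi_f$ from its median. It is at least the conditional variance, since $\pi_f\in[0,1]$. ∎

## D Proof of Theorem 3

Write $\pi=\pi_{f_\phi}$. Given $(U,X)$, the text $B$ has law $\bar p$, and $\pi=\mathbb E_{\bar p}\phi$.

(a) Expanding the square gives
$$V(\phi,\psi)=2\,\mathbb E\big\{\mathbb E_{\bar p}(\phi/2-\psi)\,\mathbb E_{\bar p}\phi\big\}+\mathbb E\psi(B,X)^2.$$
Let $C_0=C(1,s)$ be the constant in Theorem 1, and take $\eta=\xi^{1/(2C_0+2)}$. The bias of $\widehat V$ is at most $2\eta+2C_0\eta^{-C_0}\sqrt\delta$.

By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all pairs satisfy
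$$|\widehat V-\mathbb E\widehat V|\le(2C_0\eta^{-C_0}+1)\sqrt{2\xi},\qquad |\widehat\Delta-\mathbb E\widehat\Delta|\le\sqrt{2\xi}.$$
This proves the first bound.

Dropout is independent of $Y$ given $(X,A)$, so $\mathbb E\{Y\phi(B,X)\}=\mathbb E(Yf_\phi)$. It follows that
$$|\mathbb E\widehat\Delta-\widetilde\Delta(f_\phi)|=|\mathbb E[Y\{\pi-\psi(B,X)\}]|\le\sqrt{V(\phi,\psi)}.$$
Combining this with the first bound proves the second, after adjusting the constants.

(b) We may assume $0<\delta+\gamma\le1$. Let $|g(x,b)|\le1$, and apply Theorem 1 with $g_0=g$ and $g_1=\dots=g_k=\phi$. In each model,
$$|\mathbb E\{g(X,B)\pi^k\}-\mathbb EH|\le\eta+C\eta^{-C}\sqrt\delta.$$
The two means of $H$ differ by at most $2\gamma C\eta^{-C}$. Taking $\eta=(\delta+\gamma)^{1/(2C+2)}$ shows that the two values of $\mathbb E(g\pi^k)$ differ by at most $C_k(\delta+\gamma)^{c_k}$, with constants depending only on $(k,s)$. For $k=0$ they differ by at most $2\gamma$.

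Approximate $\Phi(x,b,\cdot)$ by its Bernstein polynomial of degree $N$. Its coefficients are functions of $(x,b)$ bounded by $3^N$. The difference in (b) is therefore at most
$$N^{-1/2}+3^N\sum_{k=0}^NC_k(\delta+\gamma)^{c_k}.$$
Take the infimum over $N$. ∎

## E Proof of Proposition 2

In all three parts $X$ is constant, $t=0$, and the tokens are signs.

(a) Let $d=\lceil\tau^{-2}\rceil$, $\theta=d^{-1/2}$, and $\rho=\sqrt\delta/2$. In the first model, $U$ is uniform on $\{\pm1\}^d$, and the tokens are conditionally independent with $\mathbb E(A_j\mid U)=\rho U_j$. Then $A$ is uniform, token overlap holds with $\Gamma=3$, and $D_\tau\le\rho^2/4\le\delta$. Also, $I(U;A)\le d\rho^2\le\delta/\tau^2$.

Let $f(a)=\frac12+\frac12\sin(\theta\sum_ja_j)$, which is $\tau$-stable. Set $Y(a)=f(U)$ for every $a$. The contrast is zero.

The model with constant $U$ is also admissible, and it gives $\ell(f)=r(f)=\operatorname{Cov}\{f(A),Y\}$. Expanding $\prod_j(\cos\theta+\mathrm ia_j\sin\theta)$ shows that
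$$\operatorname{Cov}\{f(A),Y\}=\frac14\sum_{m\ \mathrm{odd}}\binom dm\rho^m\sin^{2m}\theta\,\cos^{2(d-m)}\theta\ge\frac\rho4\,d\sin^2\theta\,\cos^{2d}\theta.$$
Since $d\sin^2\theta\ge0.7$ and $\cos^d\theta\ge1/2$, this is at least $\rho/25=\sqrt\delta/50$.

(b) Fix a large $\lambda$. Use $L=\lceil e^{\lambda^2/2}\rceil$ blocks, each with an odd number $b$ of tokens, and let $\rho=\lambda/\sqrt b$. The confounder specifies a common token mean for each block.

In model I, the block means are independent and uniform on $\{\pm\rho\}$. Model II is the same, except that one uniformly chosen block has mean zero. Let $f$ indicate that the product of the block majorities is $+1$, and let $Y(a)=f(a)$. In both models, $\widetilde\Delta(f)=\mathbb E\{\pi_f(1-\pi_f)\}$.

In model II the unbiased block makes $\pi_f=1/2$, so the contrast is $1/4$.

In model I, the contrast is at most the probability that some block majority disagrees with the sign of its mean. Let $Z$ be standard normal. As $b\to\infty$, the union bound for this probability tends to $L\,\mathbb P(Z>\lambda)\le2/\lambda$.

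The likelihood ratio of the treatment law in model II to that in model I is the average over blocks of
$$\mathcal L=\frac{(1-\rho^2)^{-b/2}}{\cosh(S\operatorname{artanh}\rho)},$$
where $S$ is the block sum. Under model I these terms are independent with mean one. Their second moment is $\mathbb E_0\mathcal L$, where $\mathbb E_0$ refers to an unbiased block. The chi-squared divergence is therefore at most $\mathbb E_0\mathcal L/L$. By the central limit theorem and bounded convergence,
$$\frac{\mathbb E_0\mathcal L}L\longrightarrow\frac{e^{\lambda^2/2}}L\,\mathbb E\frac1{\cosh(\lambda Z)}\le\frac{\sqrt{\pi/2}}{\lambda}.$$

In both models each $q_j$ is uniform, $D_1\le\rho^2/4$, and token overlap holds with $\Gamma=(1+\rho)/(1-\rho)$. Choosing $\lambda$ large and then $b$ large gives all the claims, since $Y$ is the same function of $A$ in both models.

(c) Let $P_{\rm I}$ and $P_{\rm II}$ be the treatment laws in (b), chosen so that $\rho^2\le\gamma$. Let $\gamma_0\le\gamma$ be their total variation distance.

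For each text $a$, add to model I a latent stratum in which $A=a$ with certainty, and give it weight $\{P_{\rm II}(a)-P_{\rm I}(a)\}_+$. Add the corresponding strata to model II with weights $\{P_{\rm I}(a)-P_{\rm II}(a)\}_+$. Divide all weights by $1+\gamma_0$.

Both treatment laws are now $\max(P_{\rm I},P_{\rm II})/(1+\gamma_0)$. This law is invariant under reversing all signs, so each $q_j$ is still uniform and $\mathbb ED_1\le(\rho^2+\gamma_0)/4\le\gamma$. The new strata are product laws and contribute zero to the contrast. The two contrasts are therefore at most $\gamma$ and exactly $1/\{4(1+\gamma_0)\}\ge(1-\gamma)/4$. ∎
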